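# Convex Pruning in Switched Linear Quadratic Regulation: A Generic Dichotomy in Dimension Two and Its Failure in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of the discrete-time linear quadratic regulation problem for switched systems (DLQRS) is a minimum of finitely many quadratic forms. Redundant forms are usually removed by a convex test that is sufficient but not necessary. This paper asks whether the test can cause an exponential growth that exact pruning would avoid. For almost every second-order problem with positive definite running weights, it cannot. Either the test keeps subexponentially many forms, or the minimum equivalent subset itself grows exponentially with the horizon. In the latter case, every approximation of the infinite-horizon value function by a minimum of quadratic forms needs at least $\epsilon^{-c}$ forms at small error $\epsilon$, for some $c>0$. The dichotomy fails in every dimension $n\ge3$. There, with sufficiently many subsystems, an open set of problems has bounded minimum equivalent subsets while the test keeps at least $2^k$ forms at horizon $k$.

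## 1 Introduction

In the DLQRS problem, a controller selects at each step one of several linear subsystems together with a continuous input, so as to minimize a quadratic cost. Zhang and Hu [1] showed that the value function is the pointwise minimum of the quadratic forms generated by a switched Riccati recursion. A similar representation appears in [2]. The number of forms can grow exponentially, so one would like to keep only a minimum equivalent subset (MES). Exact redundancy is hard to check, and [1] instead discards a matrix when it dominates a convex combination of the others. This convex test kept fewer than 50 matrices on each of 1000 random second-order problems.

The question studied here is whether the convex test is an adequate substitute for exact pruning. The test can certainly overlook a redundant matrix. What matters for the algorithm is whether such oversights can multiply under the recursion, turning a problem with a small MES into one that requires exponential storage.

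Convex and semidefinite pruning rules have since been used in suboptimal switched control [3], sensor scheduling [4] and max-plus methods [5]. The lower bounds of [5] concern the approximation of smooth functions by quadratics with a common Hessian. Lower bounds on the complexity of Lyapunov functions are given in [6], and [7] studies the number of vertices of reachable sets. To our knowledge, the growth of the convexly pruned sets has not been compared with that of the MES.

This paper makes three contributions, all for positive definite running weights.

First, for almost every second-order problem, we bound the exponential growth rate of the convexly pruned sets by the entropy of the optimal switching sequences (Theorems 2 and 3). The numbers of subsystems and inputs are arbitrary.

Secondly, for the same problems, we show that positive entropy forces the MES to grow exponentially. It also forces a lower bound $\epsilon^{-c}$ on approximations by a minimum of arbitrary quadratic forms. Thus the convex test keeps subexponentially many matrices exactly when the MES is subexponential (Theorem 3). We do not claim that the two growth rates agree when they are positive.

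Finally, we show that both restrictions are needed. The conclusion fails for an explicit second-order problem. For each $n\ge3$ and sufficiently many subsystems, it fails on an open set. In the latter examples the MES is bounded, yet even convex pruning with tolerance $\epsilon$ keeps at least $\epsilon^{-s}$ matrices at long horizons, where any $s<\lfloor n^2/4\rfloor/2$ can be arranged (Theorem 4).

Some ideas come from other settings. Obtaining uniform finite-order transversality from analyticity and compactness follows Hochman [8]. Gao and Shen [9] use analytic transversality to prove zero entropy in ergodic optimization. Bochi and Rams [10] obtain both zero and positive entropy for optimal products of $2\times2$ matrices. No theorem from these three papers is used below.

The paper is organized as follows. Section 2 formulates the question, and Section 3 relates pruning to optimal switching sequences. Section 4 proves the main estimate, from which Section 5 derives the dichotomy. Section 6 gives the counterexamples, and Section 7 concludes.

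## 2 Problem Formulation

Consider the system
$$x(t+1)=A_{v_t}x(t)+B_{v_t}u(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^p,\quad v_t\in\mathbb M=\{1,\dots,M\},$$
with $p\ge1$ and $M\ge2$. The running cost in mode $i$ is $x^TQ_ix+u^TR_iu$, with $Q_i,R_i\succ0$. The terminal cost is $x^TQ_fx$, with $Q_f\succeq0$. For fixed $n,p,M$, the data $\theta=(A_i,B_i,Q_i,R_i)_{i\in\mathbb M}$ range over an open convex set $\Omega$. "Almost every" refers to Lebesgue measure on $\Omega$.

With $G_i=B_iR_i^{-1}B_i^T$, the Riccati mapping of mode $i$ is
$$\rho_i(P)=Q_i+A_i^TP(I+G_iP)^{-1}A_i .$$
For a word $v=v_0\cdots v_{k-1}$ of length $|v|=k$, let $\rho_v=\rho_{v_0}\circ\cdots\circ\rho_{v_{k-1}}$. By [1, Theorem 1], the value function with $k$ steps left is
$$V_k(z)=\min_{P\in\mathcal H_k}z^TPz,\qquad \mathcal H_k=\{\rho_v(Q_f):|v|=k\}.$$

**Definition 1 (Exact and Convex Pruning).** Let $\mathcal H$ be a finite set of symmetric matrices. An MES $\Gamma(\mathcal H)$ is a smallest subset that defines the same function $z\mapsto\min z^TPz$. The convexly pruned set $\Lambda(\mathcal H)$ consists of those $P\in\mathcal H$ for which no convex combination $\bar P$ of $\mathcal H\setminus\{P\}$ satisfies $P\succeq\bar P$. Write $\Gamma_k=\Gamma(\mathcal H_k)$ and $\Lambda_k=\Lambda(\mathcal H_k)$.

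The procedure of [1, Section 4] returns $\Lambda_k$, together with at most one matrix that it does not test.

**Problem 1.** Can $|\Lambda_k|$ grow exponentially while $|\Gamma_k|=e^{o(k)}$? Can this happen on a set of data of positive measure?

Throughout, $C$ denotes a constant that may change from line to line. It never depends on a word or on its length.

## 3 Convex Pruning and Optimal Switching Sequences

We begin with some standard Riccati identities (cf. [11]).

**Lemma 1.** For every word $v$ and every $P\succeq0$,
$$\rho_v(P)=\rho_v(0)+A_v^TP(I+G_vP)^{-1}A_v. \tag{1}$$
Here $A_v=I$ and $G_v=0$ for the empty word, and
$$A_{vi}=A_i(I+G_vQ_i)^{-1}A_v,\qquad G_{vi}=G_i+A_iG_v(I+Q_iG_v)^{-1}A_i^T. \tag{2}$$
The closed-loop matrices $\Phi_v(P)=(I+G_vP)^{-1}A_v$ satisfy $\Phi_{vi}(P)=\Phi_i(P)\Phi_v(\rho_i(P))$. For $P,P'\succeq0$,
$$\rho_v(P')-\rho_v(P)=\Phi_v(P')^T(P'-P)\Phi_v(P), \tag{3}$$
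$$\rho_i(P')-\rho_i(P)\preceq\Phi_i(P)^T(P'-P)\Phi_i(P). \tag{4}$$

*Proof.* Put $F_G(P)=P(I+GP)^{-1}$. Direct multiplication gives
$$F_G(P')-F_G(P)=(I+P'G)^{-1}(P'-P)(I+GP)^{-1},$$
as well as $F_G(A^TPA)=A^TF_{AGA^T}(P)A$ and $F_G\circ F_{\tilde G}=F_{G+\tilde G}$. For $G'=G(I+QG)^{-1}$ we have $I+G(Q+Z)=(I+GQ)(I+G'Z)$, and hence
$$F_G(Q+Z)=F_G(Q)+(I+QG)^{-1}F_{G'}(Z)(I+GQ)^{-1}.$$
Taking $G=G_v$, $Q=Q_i$ and $Z=A_i^TF_{G_i}(P)A_i$ in the last two identities proves (1), (2) and the product rule by induction. The first identity then gives (3).

Finally, $\rho_i(P)$ is the least of the matrices $Q_i+K^TR_iK+(A_i-B_iK)^TP(A_i-B_iK)$, and the minimizing gain has $A_i-B_iK=\Phi_i(P)$. Using this gain for $P'$ gives (4). ∎

By (2), $0\preceq G_{vi}\preceq G_i+A_iQ_i^{-1}A_i^T$, so the matrices $G_v$ are bounded.

For $X\succeq0$, define $f_{\mathcal H}(X)=\min_{P\in\mathcal H}\operatorname{tr}(XP)$. Thus $f_{\mathcal H_k}(X)$ is the optimal expected cost when the switching sequence must be chosen knowing only the second moment $X$ of the initial state.

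**Lemma 2.**
1. $P\in\Lambda(\mathcal H)$ if and only if $P$ is the unique minimizer of $\operatorname{tr}(X\,\cdot)$ over $\mathcal H$ for some $X\succeq0$.
2. The MES is unique, and it has the same description with $X$ of rank one. In particular, $\Gamma_k\subseteq\Lambda_k$.
3. If $\Lambda_k\subseteq\hat{\mathcal H}\subseteq\mathcal H_k$, then $\Lambda\big(\bigcup_i\rho_i(\hat{\mathcal H})\big)=\Lambda_{k+1}$. Thus pruning at every step also produces the sets $\Lambda_k$.

*Proof.* Let $\bar P$ range over the convex hull of $\mathcal H\setminus\{P\}$. Part 1 follows from the minimax identity
$$\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{\bar P}\operatorname{tr}\big(X(\bar P-P)\big)=\min_{\bar P}\lambda_{\max}(\bar P-P).$$
Distinct quadratic forms agree only on a nowhere dense set. Hence the matrices that are unique minimizers at some $z$ form an equivalent subset. Every equivalent subset contains them, which proves part 2.

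The same density argument shows that $f_{\Lambda(\mathcal H)}=f_{\mathcal H}$. It also shows that $\Lambda(\mathcal H)$ is the set of gradients of $f_{\mathcal H}$ on its open regions of linearity, so that it depends only on $f_{\mathcal H}$.

Given $X$, $i$ and $P\in\mathcal H_k$, set $X'=\Phi_i(P)X\Phi_i(P)^T$ and choose $P'\in\hat{\mathcal H}$ with $\operatorname{tr}(X'P')\le\operatorname{tr}(X'P)$. By (4), $\operatorname{tr}(X\rho_i(P'))\le\operatorname{tr}(X\rho_i(P))$. So $\bigcup_i\rho_i(\hat{\mathcal H})$ and $\mathcal H_{k+1}$ define the same function $f$, which proves part 3. ∎

From here to the end of Section 5, let $n=2$. Call $\theta$ *regular* if every $A_i$ is invertible and $[A_jB_i,\ B_j]$ has rank two for all $i,j$. Regular data form an open set of full measure.

**Lemma 3.** Every regular $\theta_0$ has a neighborhood on which, for some $C$ and some $\gamma<1$,
$$\|\rho_v(P)-\rho_v(P')\|\le C\gamma^{|v|}\qquad(|v|\ge2,\ \ P,P'\succeq0). \tag{5}$$
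Consequently, for each $w\in\mathbb M^{\mathbb N}$, the limit $P_w=\lim_k\rho_{w_0\cdots w_{k-1}}(P)$ exists and is independent of $P$, and $P_{vw}=\rho_v(P_w)$. The functions $\theta\mapsto P_w(\theta)$ extend holomorphically to a common complex ball about $\theta_0$. On that ball they depend continuously on $w$ in the supremum norm.

*Proof.* Any two consecutive modes can steer the state to zero. So there is $b$, uniform near $\theta_0$, such that $\rho_v$ maps every $P\succeq0$ into $\mathcal K=\{0\preceq P\preceq bI\}$ whenever $|v|\ge2$.

Let $P\in\mathcal K$ and $|v|=k$. Put $P_t=\rho_{v_t\cdots v_{k-1}}(P)$ and $x_{t+1}=\Phi_{v_t}(P_{t+1})x_t$. There are uniform constants $b'>q>0$ with $P_t\preceq b'I$ and $Q_i\succeq qI$. The numbers $e_t=x_t^TP_tx_t$ satisfy
$$e_t-e_{t+1}\ge q|x_t|^2\ge(q/b')e_t .$$
With $\gamma=1-q/b'$ we get $q|x_{k-1}|^2\le b'\gamma^{k-1}|x_0|^2$, and so $\|\Phi_v(P)\|^2\le C\gamma^k$. By (3), this proves (5) on $\mathcal K$. The general case follows because the last two letters of $v$ map into $\mathcal K$.

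By (3), we can fix $l\ge2$ such that, at $\theta_0$, every $\rho_v$ with $|v|=l$ has derivative of norm at most $1/4$ on $\mathcal K$. Let $\mathcal K_r$ be the closed $r$-neighborhood of $\mathcal K$ among complex symmetric matrices. It is convex. For small $r$ and complex $\theta$ near $\theta_0$, these maps are holomorphic in $(\theta,P)$, with $P$-derivative of norm at most $1/2$ on $\mathcal K_r$.

Shrink the parameter ball so that their values on $\mathcal K$ move by at most $r/2$. They are then $\frac12$-contractions of $\mathcal K_r$ into itself. Their compositions converge uniformly in $\theta$ and $w$, which proves the remaining assertions. ∎

Thus $V_\infty(z)=\min_wz^TP_wz$ satisfies $|V_k-V_\infty|\le C\gamma^k$ on the unit circle.

For $S\subseteq\mathbb M^{\mathbb N}$, let $\mathcal L_m(S)$ be the set of its prefixes of length $m$. A *subshift* is a nonempty closed set $S$ that is mapped into itself by deleting the first letter. Its *entropy* is $h(S)=\lim_m m^{-1}\log|\mathcal L_m(S)|$. By submultiplicativity, $|\mathcal L_m(S)|\ge e^{h(S)m}$ for every $m$.

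**Definition 2 (Optimal Sequences).** A sequence is *optimal for* $X$ if it minimizes $w\mapsto\operatorname{tr}(XP_w)$. For $r=1,2$, let $S_r$ be the set of sequences that are optimal for some nonzero $X\succeq0$ of rank at most $r$.

The set $S_1$ consists of the optimal switching sequences of the infinite-horizon problem. The larger set $S_2$ controls the convex test.

**Lemma 4.** For regular $\theta$, the sets $S_1\subseteq S_2$ are subshifts, and $\limsup_k k^{-1}\log|\Lambda_k|\le h(S_2)$.

*Proof.* Closedness follows by normalizing $\operatorname{tr}X=1$. If $iw$ is optimal for $X$, then (4) shows that $w$ is optimal for $\Phi_i(P_w)X\Phi_i(P_w)^T$, which has the same rank. So both sets are subshifts.

Call a finite word optimal if, for some nonzero $X\succeq0$, it minimizes $\operatorname{tr}(X\rho_v(Q_f))$ among words of its length. By the same argument, suffixes of optimal words are optimal.

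Fix $l$. There is $k_0\ge l$ such that every optimal word of length at least $k_0$ begins with a member of $\mathcal L_l(S_2)$. Otherwise, compactness and (5) would produce a sequence in $S_2$ whose prefix is not in $\mathcal L_l(S_2)$. Cutting optimal words into blocks and using Lemma 2 gives $|\Lambda_k|\le M^{k_0}|\mathcal L_l(S_2)|^{k/l}$. Let $k\to\infty$ and then $l\to\infty$. ∎

## 4 Nonconcentration of the Riccati Matrices

For a symmetric $2\times2$ matrix $P$, let
$$\xi(P)=(1,\,P_{11},\,P_{12},\,P_{22},\,\det P)^T .$$
A *slab of width* $\delta$ is a set $\{P:|a^T\xi(P)|\le\delta\}$, where $a\in\mathbb R^5$ is a unit vector. This section shows that, for almost every $\theta$, the matrices of a subshift of positive entropy cannot concentrate in a thin slab.

The coordinates $\xi$ linearize the Riccati mappings. Indeed,
$$P(I+GP)^{-1}=\frac{P+\det P\,\operatorname{adj}G}{\det(I+GP)},\qquad \det(I+GP)=1+\operatorname{tr}(GP)+\det G\det P. \tag{6}$$
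Up to the common denominator, this map acts on $\xi$ by a triangular matrix with unit diagonal. So does a translation $P\mapsto P+Q$. A congruence $P\mapsto A^TPA$ acts linearly with determinant $(\det A)^5$.

For a five-tuple $F=(w^0,\dots,w^4)$ of sequences, put
$$D_F(\theta)=\det[\xi(P_{w^0}),\dots,\xi(P_{w^4})].$$
If $iF$ is obtained by prefixing the letter $i$ to all five sequences, then
$$D_{iF}=\frac{(\det A_i)^5}{\prod_j\det(I+G_iP_{w^j})}\,D_F. \tag{7}$$

**Definition 3 (Fork).** The tuple $F$ is an *$L$-fork* if, for $j=1,\dots,4$, the sequence $w^j$ first differs from $w^0$ at an index $t_j$, where $0\le t_1<t_2<t_3<t_4<L$.

Any set of more than $M^3$ words of length $L$ contains five words with this branching pattern. Indeed, a tree with at most three branching nodes on each path from the root has at most $M^3$ leaves.

**Lemma 5.** For each regular $\theta_0$ and each $L$, there are a ball $U$ about $\theta_0$ and constants $C,\alpha>0$ such that
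$$\operatorname{Leb}\{\theta\in U:|D_F(\theta)|\le\tau\}\le C\tau^\alpha$$
for all $L$-forks $F$ and all $\tau>0$.

*Proof.* We first show that $D_F$ does not vanish identically on any component of the regular set. Put $\Delta_j=P_{w^j}-P_{w^0}$. Translating by $-P_{w^0}$ shows that $D_F$ is the $4\times4$ determinant with columns $(\Delta_j,\det\Delta_j)$, where symmetric matrices are regarded as vectors in $\mathbb R^3$.

Replace every $A_i$ by $sA_i$, with $0<s\le1$. The resulting data $\theta_s$ lie in the same component as $\theta$. Since $Q_i\preceq\rho_i(P)\preceq Q_i+s^2A_i^TPA_i$, we have $P_w\to Q_{w_0}$ as $s\to0$. By (3) and the product rule,
$$s^{-2t_j}\Delta_j(\theta_s)\to Z_j(\theta).$$
Here $Z_j$ is the difference of the two state weights at index $t_j$, multiplied on each side by $t_j$ factors of the form $(I+G_iQ_{i'})^{-1}A_i$ or their transposes. In particular, $Z_j$ is analytic on all of $\Omega$. Expanding along the last row gives
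$$D_F(\theta_s)=\pm s^{4t_1+2(t_2+t_3+t_4)}\big(\det Z_1\cdot\det[Z_2,Z_3,Z_4]+o(1)\big). \tag{8}$$

Evaluate the leading coefficient at $B_i=0$, $Q_i=i\operatorname{diag}(1,2)$ and $A_i=O$, where $O$ is the rotation by one radian. Then $Z_j$ is a nonzero multiple of $O^{-t_j}\operatorname{diag}(1,2)O^{t_j}$. These four conjugates are invertible, and they are distinct points of a circle in the affine plane of matrices of trace 3. Any three of them are therefore linearly independent.

The leading coefficient in (8) is thus a nonzero analytic function on the connected set $\Omega$, and it cannot vanish on an open set. Hence $D_F$ does not vanish identically on any component. Being analytic, it does not vanish identically near $\theta_0$.

Consequently $\partial_e^dD_F(\theta_0)\ne0$ for some direction $e$ and some $d\ge0$. By Lemma 3 and Cauchy's estimates, $|\partial_e^dD_{F'}|\ge\kappa>0$ on a ball about $\theta_0$, for all forks $F'$ near $F$. If $d=0$, the small sublevel sets are empty. If $d\ge1$, we use the classical estimate [12] that $|g^{(d)}|\ge\kappa$ on an interval implies
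$$\operatorname{Leb}\{|g|\le\tau\}\le C_d(\tau/\kappa)^{1/d}.$$
Applying it on lines parallel to $e$ gives the required bound for all $F'$ near $F$. The set of $L$-forks is compact, so a finite subcover finishes the proof. ∎

**Theorem 1.** Let $n=2$. There is a set $\Theta$ of regular data, of full measure in $\Omega$, with the following property. If $\theta\in\Theta$ and $S$ is a subshift of entropy $h>0$, then there is $c>0$ such that
$$\big|\mathcal L_m(\{w\in S:P_w\in\Sigma\})\big|\le e^{(h-c)m} \tag{9}$$
for all sufficiently large $m$ and all slabs $\Sigma$ of width $e^{-m}$.

The set $\Theta$ does not depend on $S$. This is essential, since $S_1$ and $S_2$ vary with $\theta$.

*Proof.* Fix $\eta\in\{1,\frac12,\frac13,\dots\}$, and choose $L$ with $e^{\eta L/2}\ge2M^3$. Cover the regular set by countably many relatively compact balls $U$ on which (5) and Lemma 5 hold. We may assume $\gamma\ge1/e$. It suffices to prove the assertion for almost every $\theta\in U$ and all subshifts with $h\ge\eta$.

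By (7), there is $\beta>0$ such that $|D_{vF}|\ge e^{-\beta|v|}|D_F|$ on $U$. Choose $c>0$ so that
$$\frac{5c}{\eta}\le\frac12,\qquad \frac{5c\beta}{\eta}\le\frac14\log\frac1\gamma,\qquad 30c<\frac\alpha2\log\frac1\gamma .$$

(a) *The exceptional set.* Extend finite words to sequences by appending $111\cdots$. Call a five-tuple of words of length $m$ *degenerate at $\theta$* if it has the form $vF$, where $F$ is an $L$-fork, $|v|\le5cm/\eta$, and $|D_{vF}(\theta)|\le\gamma^{3m/4}$. These conditions imply $|D_F(\theta)|\le\gamma^{m/2}$. By Lemma 5, a given tuple is degenerate on a set of measure at most $C\gamma^{\alpha m/2}$.

Let $\mathcal B$ be a nonempty set of words of a common length. Let $W_m$ be the set of length-$m$ prefixes of concatenations of words from $\mathcal B$. By Markov's inequality, the set of $\theta$ at which the degenerate tuples make up a fraction at least $e^{-30cm}$ of $W_m^5$ has measure at most $Ce^{30cm}\gamma^{\alpha m/2}$.

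This bound is summable in $m$, and there are only countably many sets $\mathcal B$. By the Borel–Cantelli lemma, almost every $\theta\in U$ has the following property: for each $\mathcal B$, the degenerate fraction is less than $e^{-30cm}$ for all large $m$. Fix such a $\theta$.

(b) *Finding many forks.* Given $S$, take $\mathcal B=\mathcal L_l(S)$ with $l$ so large that $|\mathcal B|\le e^{(h+c)l}$. Then $\mathcal L_j(S)\subseteq W_j$ and $|W_j|\le Ce^{(h+c)j}$ for all $j$.

Suppose that $m$ is large and that the set $E$ of words counted in (9) has more than $e^{(h-c)m}$ elements. Let $E(v)$ consist of the words of $E$ that begin with $v$. Call a block $b$ of length $L$ *heavy at $v$* if $|E(vb)|\ge|E(v)|/(2M^L)$. The heavy blocks account for at least half of $E(v)$.

Start with the empty word. As long as there are at most $M^3$ heavy blocks, append the heaviest one. Each step retains a fraction at least $1/(2M^3)\ge e^{-hL/2}$ of the words. So every word $v$ reached, of length $t$, satisfies
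$$e^{(h-c)m-ht/2}\le|E(v)|\le|\mathcal L_{m-t}(S)|\le Ce^{(h+c)(m-t)} .$$
For large $m$ this forces $ht\le5cm$, and hence $t\le5cm/\eta\le m/2$.

The process therefore stops at a word $v$ with more than $M^3$ heavy blocks. Five of them have the branching pattern of a fork. Each of these five satisfies
$$|E(vb)|\ge\frac{e^{(h-3.5c)m}}{2M^L}\ge e^{(h-4c)m}.$$
Thus $E^5$ contains at least $e^{5(h-4c)m}\ge e^{-30cm}|W_m|^5$ tuples $vF$ in which $F$ is an $L$-fork.

(c) *The contradiction.* Let $a$ be the unit vector defining $\Sigma$. By (5), $|a^T\xi(P_{u111\cdots})|\le C\gamma^m$ for every $u\in E$. The vectors $\xi(P_w)$ are bounded, so every tuple in $E^5$ has $|D|\le C\gamma^m\le\gamma^{3m/4}$. All the tuples found in (b) are therefore degenerate, contradicting (a). None of the thresholds on $m$ depends on $\Sigma$. ∎

## 5 The Dichotomy for Second-Order Problems

We first show that second moments of full rank add no entropy. Once a prefix is fixed, (1) moves the second moment by a congruence. Congruences preserve multiplicative closeness, so nearby positive definite matrices remain nearby however long the prefix is.

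**Theorem 2.** If $n=2$ and $\theta\in\Theta$, then $h(S_2)=h(S_1)$.

*Proof.* Suppose that $h=h(S_2)>h(S_1)$. Apply Theorem 1 to $S_2$, and fix $c$ and one value of $m$ for which (9) holds.

Let $\delta>0$ be small and let $X_*\succ0$. Denote by $S(X_*)$ the set of sequences that are optimal for some $X$ with
$$(1-\delta)X_*\preceq X\preceq(1+\delta)X_* . \tag{10}$$
Fix any word $v$, and put
$$Y=\frac{A_vX_*A_v^T}{\operatorname{tr}(A_vX_*A_v^T)},\qquad g(P)=\operatorname{tr}\big(YP(I+G_vP)^{-1}\big).$$
The matrix $A_v$ is invertible by (2), and $0\le g(P_w)\le C$ for all $w$.

Suppose that $vw$ and $vw'$ both lie in $S(X_*)$. Optimality, (1) and (10) give $(1-\delta)g(P_w)\le(1+\delta)g(P_{w'})$, and the same inequality with $w$ and $w'$ exchanged. So there is a number $\kappa$ such that $|g(P_w)-\kappa|\le C\delta$ whenever $vw\in S(X_*)$.

By (6), $\det(I+G_vP)\,(g(P)-\kappa)=a^T\xi(P)$ for some vector $a$. The constant term of this polynomial is $-\kappa$, and its linear part is $\operatorname{tr}((Y-\kappa G_v)P)$. Since
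$$\operatorname{tr}(Y-\kappa G_v)+\kappa\operatorname{tr}G_v=1$$
and $G_v$ is bounded, we have $|a|\ge1/C$. All these $P_w$ therefore lie in one slab of width $C\delta$, where $C$ is independent of $v$ and $X_*$.

Fix $\delta$ with $C\delta\le e^{-m}$. The tails $w$ belong to $S_2$. By (9), every prefix of $S(X_*)$ thus has at most $e^{(h-c)m}$ extensions by $m$ letters. It follows that
$$|\mathcal L_{jm}(S(X_*))|\le e^{(h-c)jm}\qquad(j\ge1). \tag{11}$$

We now use two standard facts [13]. By the variational principle, the entropy of a subshift is the supremum of the entropies $h(\mu)$ of its ergodic invariant probability measures. By the Shannon–McMillan–Breiman theorem, for such a measure $\mu$ and $\mu$-almost every $w$, the cylinder defined by the first $k$ letters of $w$ has measure $e^{-h(\mu)k+o(k)}$.

Choose an ergodic $\mu$ on $S_2$ with $h(\mu)>\max\{h-c,\,h(S_1)\}$. The second fact and (11) give $\mu(S(X_*))=0$. Countably many sets of the form (10) cover the positive definite cone, so $\mu(S_2\setminus S_1)=0$. The first fact now gives $h(\mu)\le h(S_1)$, a contradiction. ∎

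Many optimal sequences do not automatically imply a large MES, because different sequences may tie. The next theorem shows that, for $\theta\in\Theta$, ties cannot absorb all the entropy.

Let $N(\epsilon)$ be the least size of a set $\mathcal T$ of symmetric matrices such that
$$\Big|\min_{T\in\mathcal T}z^TTz-V_\infty(z)\Big|\le\epsilon\qquad\text{for }|z|=1 .$$
The matrices in $\mathcal T$ need not come from the Riccati recursion, and no bound is placed on their norms.

**Theorem 3.** Let $n=2$, $\theta\in\Theta$, $Q_f\succeq0$ and $h=h(S_1)$. Then $|\Gamma_k|\le|\Lambda_k|\le e^{hk+o(k)}$, and exactly one of the following holds.

1. $h=0$. Then $|\Lambda_k|=e^{o(k)}$, and convex pruning at a horizon $k=O(\log(1/\epsilon))$ approximates $V_\infty$ within $\epsilon$ using $\epsilon^{-o(1)}$ matrices.
2. $h>0$. Then there is $c'>0$ such that $N(\epsilon)\ge\epsilon^{-c'}$ for all small $\epsilon$, and $|\Gamma_k|\ge e^{c'k}$ for all large $k$.

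In particular, for almost every second-order problem, $|\Lambda_k|$ is subexponential if and only if $|\Gamma_k|$ is.

*Proof.* The upper bound follows from Lemma 4 and Theorem 2. Together with (5), it gives case 1.

Suppose that $h>0$. Let $\epsilon<1$, and let $\mathcal T$ be an approximating set of size $N=N(\epsilon)$. We claim that $N^2$ slabs of width $C\sqrt\epsilon$ cover $\{P_w:w\in S_1\}$.

Two distinct binary quadratic forms agree on at most two lines through the origin. So there are at most $N(N-1)$ *crossing lines* on which two members of $\mathcal T$ agree. Let $w\in S_1$ be optimal at the unit vector $z$.

(a) Suppose that $z$ is within angle $\sqrt\epsilon$ of a crossing line, spanned by a unit vector $e$. The forms $P_w$ and the function $V_\infty$ are uniformly Lipschitz on the circle, so
$$|e^TP_we-V_\infty(e)|\le C\sqrt\epsilon .$$
This places $P_w$ in a slab of width $C\sqrt\epsilon$ that depends only on the line.

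(b) Otherwise, a single $T\in\mathcal T$ attains the minimum in all directions within angle $\sqrt\epsilon$ of $z$. Write $H=P_w-T$ in an orthonormal basis $(z,z^\perp)$. The form $P_w$ is at least $V_\infty$ everywhere, with equality at $z$. Therefore
$$|H_{11}|\le\epsilon,\qquad H_{11}+2\tau H_{12}+\tau^2H_{22}\ge-2\epsilon\quad(|\tau|\le\sqrt\epsilon).$$
Taking $\tau^2=\epsilon/(1+|H_{22}|)$, with the appropriate sign of $\tau$, gives $H_{12}^2\le4\epsilon(1+|H_{22}|)$. Hence
$$|\det(P_w-T)|\le C\epsilon(1+\|T\|).$$
On the other hand,
$$\det(P-T)=\det T-\operatorname{tr}(P\operatorname{adj}T)+\det P=a^T\xi(P),$$
where $|a|\ge(1+\|T\|)/C$. So $P_w$ lies in a slab of width $C\epsilon$ that depends only on $T$. This proves the claim.

Let $m$ be the largest integer with $e^{-m}\ge C\sqrt\epsilon$. For small $\epsilon$, Theorem 1 gives
$$e^{hm}\le|\mathcal L_m(S_1)|\le N^2e^{(h-c)m}.$$
Thus $N(\epsilon)\ge e^{cm/2}\ge\epsilon^{-c/5}$. Finally, $|\Gamma_k|\ge N(C\gamma^k)$ by (5), which gives the exponential lower bound. ∎

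## 6 Examples

### 6.1 An Exceptional Second-Order Problem

The following problem has $|\Gamma_k|=3$ and $|\Lambda_k|\ge2^k$ for all $k\ge1$. All its subsystems are stable and all its weights are positive definite. Thus "almost every" cannot be replaced by the assumptions of [1, Theorem 2].

Take $B_i=0$, $R_i=1$, $\lambda=1/30$ and $Q_f=40I+\operatorname{diag}(1,0)$. Three *stopping* modes have $A=0$ and $Q=40I+D_j$, where $D_1,D_2,D_3$ represent the forms
$$z_2(5z_2-z_1),\qquad z_2(5z_2+z_1),\qquad z_1^2-36z_2^2 .$$
Four *digit* modes, indexed by $d\in\{\pm1,\pm2\}$, have
$$A_dz=\lambda\big(\tfrac23(z_1-dz_2),\ z_2\big),\qquad Q_d=40(I-A_d^TA_d).$$

Let $W(z)=\min_jz^TD_jz$. The number $-W(x,1)=\max\{|x|-5,\ 36-x^2\}$ lies between $(1+|x|)/8$ and $36(1+|x|)$. Hence
$$-W(A_d(x,1))\le84\lambda^2(1+|x|)\le-W(x,1).$$
So $W\le W\circ A_d\le0$ everywhere. By induction, $V_k(z)=40|z|^2+W(z)$ for $k\ge1$, and therefore $|\Gamma_k|=3$.

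To bound $|\Lambda_k|$, define
$$X(x,y)=\begin{bmatrix}x^2+y^2&x\\x&1\end{bmatrix},\qquad\text{so that}\qquad A_dX(x,y)A_d^T=\lambda^2X\big(\tfrac23(x-d),\tfrac23y\big).$$
Put $x_k=0$ and $x_t=\frac32x_{t+1}+d_t$. Choose $d_t\in\{-1,-2\}$ if $x_{t+1}\ge0$, and $d_t\in\{1,2\}$ otherwise. Then $|x_t|\le2$ for all $t$.

The $2^k$ resulting values $x_0=\sum_td_t(3/2)^t$ are distinct. Indeed, at the largest index $t$ at which two choices differ, the digits differ by one, so $2^t$ times the difference of the two values is an odd integer.

Now let $X=X(x_0,7(3/2)^k)$, and measure costs relative to $40\operatorname{tr}X$. A word of digits $d'_t$ has a matrix that depends only on $x'=\sum_td'_t(3/2)^t$. Its cost is
$$49\lambda^{2k}+(2\lambda/3)^{2k}(x_0-x')^2 .$$
Along any sequence of at most $k$ digit modes, the parameters satisfy $|x|\le4$ and $y\ge7$, so $\operatorname{tr}(D_jX(x,y))\ge1$. A word that first stops at time $t<k$ therefore costs at least $\lambda^{2t}>49\lambda^{2k}$. Each value of $x_0$ thus gives a different unique minimizer, and Lemma 2 yields $|\Lambda_k|\ge2^k$.

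### 6.2 Open Sets of Problems

**Theorem 4.** Let $p\ge1$.

1. For $n=2$ and every $M\ge2$, there is a nonempty open set of data $(\theta,Q_f)$ on which $|\Gamma_k|=M^k$ for all $k$.
2. For $n\ge3$ and $0<s<\lfloor n^2/4\rfloor/2$, there are $M$ and a nonempty open set of data on which the following hold.
   - For all $k$, $|\Gamma_k|\le J$ and $|\Lambda_k|\ge2^k$, where $J$ depends only on $n$.
   - For small $\epsilon$ and $k\ge\log(1/\epsilon)$, every $\hat{\mathcal H}\subseteq\mathcal H_k$ satisfying
$$f_{\hat{\mathcal H}}(X)\le f_{\mathcal H_k}(X)+\epsilon\operatorname{tr}X\qquad\text{for all }X\succeq0 \tag{12}$$
has at least $\epsilon^{-s}$ elements.

The construction uses two kinds of modes. *Carriers* produce many words that are optimal for second moments of rank $r$. When $r\ge2$, *resets* beat the carriers at every individual state, but lose to them at these second moments.

*Proof.* Take $r=\lceil n/2\rceil$, so that $r(n-r)=\lfloor n^2/4\rfloor$. Write $z=(x,y)\in\mathbb R^r\times\mathbb R^{n-r}$, and partition matrices accordingly. We construct a problem with $B_i=0$, $R_i=I$ and $Q_f=I$, and then perturb all the data.

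(a) *The modes.* Let $\mathcal Z$ be the set of nonzero $X\succeq0$ such that $X_{11}$ has condition number at most 2 and $\operatorname{tr}X_{22}\le\operatorname{tr}X_{11}$.

Say that a symmetric matrix $g$, with $I\preceq g\preceq2I$, *corrects* $X$ if $g^{-1}X_{11}g^{-1}$ has condition number at most $3/2$. The choice $g=(X_{11}/\lambda_{\min}(X_{11}))^{1/2}$ corrects a neighborhood of $X$. By compactness, finitely many correctors suffice for all of $\mathcal Z$.

For $0<\delta\le1$, choose $(n-r)\times r$ matrices $E_i$ with $\|E_i\|_F\le\frac12$ and $\|E_i-E_j\|_F\ge\sqrt{2r}\,\delta$ for $i\ne j$. Assign a corrector $g_i$ to each, so that every corrector is used at least $N$ times. For small $\delta$, a grid gives $N\ge c_n\delta^{-r(n-r)}$, with $c_n>0$. The carriers are
$$A_i(x,y)=\Big(\frac{\delta g_ix}{100},\ \frac{y-E_ix}{5}\Big),\qquad z^TQ_iz=|z|^2+|y-E_ix|^2 .$$

If $n\ge3$, also choose pairwise nonparallel unit vectors $e_1,\dots,e_J$ such that every unit vector $z$ has $1-(e_j^Tz)^2\le1/100$ for some $j$. The resets are
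$$A=\tau e_1e_j^T,\qquad Q=\tfrac12I+20(I-e_je_j^T),\qquad j=1,\dots,J,$$
where $0<\tau\le1/20$ is fixed in step (d).

Every mode has $\|A\|<1/4$ and $\|Q\|<21$. Hence $\mathcal K=\{0\preceq P\preceq30I\}$ is invariant under all the Riccati mappings, for this problem and for nearby ones.

(b) *One backward step.* Let $X'\in\mathcal Z$, and let $i$ be a carrier for which $g_i$ corrects $X'$. There are at least $N$ such carriers, which we call *admissible*. Put $X=A_i^{-1}X'A_i^{-T}$ and $\nu=\operatorname{tr}X_{11}$. Let $\langle\cdot\rangle$ denote expectation for a random vector $(x,y)$ with second moment $X$.

The block $X_{11}$ has condition number at most $3/2$, and
$$10^{-4}\delta^2\nu\le\operatorname{tr}X'\le8\cdot10^{-4}\delta^2\nu,\qquad \langle|y-E_ix|^2\rangle=25\operatorname{tr}X'_{22}\le\delta^2\nu/100 .$$
By the triangle inequality, $\operatorname{tr}X_{22}\le0.36\,\nu$. For $P\in\mathcal K$, the continuation cost $\operatorname{tr}(X'P)$ is at most $0.024\,\delta^2\nu$.

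For another carrier $j$, we have $\langle|(E_i-E_j)x|^2\rangle\ge\delta^2\nu$. Hence $\langle|y-E_jx|^2\rangle\ge0.81\,\delta^2\nu$, and $\operatorname{tr}(X(Q_j-Q_i))\ge0.8\,\delta^2\nu$.

If $r\ge2$, eigenvalue interlacing gives
$$\operatorname{tr}X-\lambda_{\max}(X)\ge\nu-\lambda_{\max}(X_{11})\ge\nu/3 .$$
So each reset costs at least $6\nu$ at $X$, while carrier $i$ costs at most $1.4\,\nu$.

These estimates leave a positive margin, and the triples $(X',i,P)$ with $\operatorname{tr}X'=1$, $i$ admissible and $P\in\mathcal K$ form a compact set. Put $\lambda=10^{-5}\delta^2$. For all nearby data, the matrix $X=\Phi_i(P)^{-1}X'\Phi_i(P)^{-T}$ therefore satisfies
$$X\in\mathcal Z,\qquad \operatorname{tr}X'\ge\lambda\operatorname{tr}X,\qquad \operatorname{tr}\big(X(\rho_j(P')-\rho_i(P))\big)\ge\tfrac14\delta^2\operatorname{tr}X \tag{13}$$
for every mode $j\ne i$ and all $P,P'\in\mathcal K$.

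(c) *Many unique minimizers.* Start from $X_k=\operatorname{diag}(I_r,0)$ and $P_k=Q_f$. For $t=k-1,\dots,0$, choose a carrier $w_t$ admissible for $X_{t+1}$, and put
$$P_t=\rho_{w_t}(P_{t+1}),\qquad X_t=\Phi_{w_t}(P_{t+1})^{-1}X_{t+1}\Phi_{w_t}(P_{t+1})^{-T}.$$
This produces at least $N^k$ words $w$, each with its own matrix $X_0$ of rank $r$.

Let $w'$ be any other word of length $k$, and let $v$ be its longest common prefix with $w$, of length $t$. Write $\rho_{w'}(Q_f)=\rho_v(P')$. By Lemma 1,
$$\operatorname{tr}\big(X_0(\rho_{w'}(Q_f)-P_0)\big)=\operatorname{tr}\big(X_tT^T(P'-P_t)\big),\qquad T=(I+G_vP')^{-1}(I+G_vP_t).$$
By (2), $G_{vi}\preceq G_i+A_iG_vA_i^T$, so $\|G_v\|\le2\max_i\|G_i\|$ for every $v$. On a sufficiently small neighborhood of the data we thus have $\|T-I\|\le\delta^2/240$. Since $\|P'-P_t\|\le30$, (13) gives
$$\operatorname{tr}\big(X_0(\rho_{w'}(Q_f)-P_0)\big)\ge\tfrac18\delta^2\operatorname{tr}X_t\ge\lambda^{t+1}\operatorname{tr}X_0. \tag{14}$$
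By Lemma 2, $|\Lambda_k|\ge N^k$.

For $n=2$, take $g_i=1$, $\delta=1/(2M)$ and $M$ equally spaced numbers $E_i$ from $-\frac12$ to $\frac12$. Every mode is then admissible, and every $X_0$ has rank one. This proves part 1.

For $n\ge3$, let $m$ be the largest integer with $\lambda^m>\epsilon$. Then $m\le k$. Fixing the last $k-m$ letters leaves at least $N^m$ of our words, with distinct prefixes of length $m$. By (14), a matrix that is within $\epsilon\operatorname{tr}X_0$ of optimal at $X_0$ can only come from words with the same length-$m$ prefix as $w$. So (12) forces
$$|\hat{\mathcal H}|\ge N^m\ge N^{-1}\epsilon^{-\log N/\log(1/\lambda)} .$$
Since $N\ge c_n\delta^{-r(n-r)}$ and $\lambda=10^{-5}\delta^2$, a sufficiently small $\delta$ gives $N\ge2$ and $\log N/\log(1/\lambda)>s$.

(d) *The MES for $n\ge3$.* Choose $\tau$ so small that at $z=e_1$ reset 1 is strictly better than every other mode, for all continuation matrices in $\mathcal K$. This remains true on a fixed conic neighborhood of $\pm e_1$, for all nearby data.

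At any unit vector $z$, some reset of the unperturbed problem costs at most $0.7+30\tau^2<0.8$, whereas every carrier costs at least 1. For nearby data, an optimal first mode is therefore a reset $j$ with $(e_j^Tz)^2\ge0.98$.

Before perturbation, this reset sends $z$ to a multiple of $e_1$ of norm at least $\tau/2$. After a sufficiently small perturbation, it still sends $z$ to a nonzero point of the conic neighborhood. Every optimal word from a nonzero state thus consists of one reset followed by repetitions of reset 1. Hence $|\Gamma_k|\le J$. ∎

**Remark 1.** The relaxed test of [3] discards $P$ when $P+\epsilon I$ dominates a convex combination of retained matrices. In the problems above, $\|\Phi_i(P)\|^2\le\frac12$ on $\mathcal K$. By (4), the accumulated errors in the sense of (12) satisfy $\epsilon_{k+1}\le\epsilon+\epsilon_k/2$, so they never exceed $2\epsilon$. The relaxed iteration therefore keeps at least $(2\epsilon)^{-s}$ matrices at long horizons, although $J$ matrices represent the value function exactly.

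**Remark 2.** Both cases of Theorem 3 occur on sets of positive measure, for every $M\ge2$. Case 2 does so by part 1 of Theorem 4. For case 1, take data near $A_i=0$, $B_i=0$, $Q_1=I$ and $Q_j=2I$ for $j\ne1$. There mode 1 is always optimal, and $|\Gamma_k|=1$.

## 7 Conclusion

For almost every second-order DLQRS problem with positive definite running weights, convex pruning suffers exponential growth only when every exact pruning rule does. This guarantee is special to the plane. In every higher dimension, with sufficiently many subsystems, there are open sets of problems whose value functions need boundedly many quadratic forms while the convex test keeps exponentially many.

Two questions remain open. The first is whether $|\Gamma_k|$ and $|\Lambda_k|$ have the same exponential rate for almost every second-order problem. The second is whether two subsystems suffice for the failure in higher dimensions.
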